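\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of ultimate boundedness for online inverse reinforcement learning with unknown disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Self, Abudia, and Kamalapurkar that their online inverse reinforcement learning method has a uniformly ultimately bounded weight error. As in the original analysis, the observed states and controls are bounded. Ultimate boundedness is shown to follow from the uniform rank condition on the reward-learning data, with no analysis of the disturbance and parameter estimators. If the identification data are also uniformly full rank, the disturbance estimation error vanishes, and old data are purged, then the same calculation gives a sharp ultimate bound: the function approximation residual divided by the square root of the rank constant. An example solved in closed form establishes sharpness and shows that a constant in the original proof needs correction.
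\end{abstract}

\section{Introduction}

When an agent acts optimally, its states and controls carry information about the reward (or cost) it optimizes. Inverse reinforcement learning (IRL) \cite{NgRussell}, like inverse optimal control \cite{Kalman}, seeks to extract that information. This paper concerns the guarantees available when IRL is performed online, with an uncertain model and an unknown disturbance.

Online IRL is developed for linear systems in \cite{Kam18} and for nonlinear systems in \cite{SHK}. In \cite{SAK}, Self, Abudia, and Kamalapurkar accommodate disturbances by cascading estimators for the disturbance, the dynamics, and the reward weights. Their main result \cite[Theorem 3]{SAK} states that the weight error is uniformly ultimately bounded (UUB) if two history stacks are uniformly full rank and the disturbance estimation error decays exponentially. The proof passes error bounds down the cascade using two Lyapunov analyses. Each needs two-sided gain bounds and a recursion over the times at which the stacks are purged.

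The same weight update is studied in \cite{SMHK}, again by a recursion over purging times, with an ultimately bounded parameter estimator assumed. In \cite{SCBK}, the error in the stored data is treated more directly, as a vanishing input to an input-to-state stable system, but for linear-quadratic problems and a different update law.\footnote{The journal article \cite{SAMK} continues this line of work. Its text was not available for comparison.}

The least-squares tools used here are known. Linearity of the equation for the inverse gain is textbook material \cite{SlotineLi,IoannouSun}. Lemma \ref{lem} is a continuous-time counterpart of the inequality of Bako, Ndiaye, and Blanco \cite[Theorem 1]{BNB}, and discrete-time results for noisy regressors are given in \cite{LaiBernstein}. Comparing an estimator with an arbitrary fixed vector, which need not be the true parameter, is standard in online regression \cite{AzouryWarmuth}.

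The contribution of this paper is a proof of \cite[Theorem 3]{SAK} in which boundedness does not pass through the cascade. The key observation is that the learned model enters only the regressor of the IRL problem, while the regression target depends only on the measured control. Comparing the weight estimate with the \emph{zero vector} therefore removes the model error from the analysis, and boundedness follows from one of the three hypotheses. Comparing with the true values instead, under all three hypotheses and purging, gives an ultimate bound proportional to the approximation error, with the best possible constant. Both conclusions come from completing a single square. No imported gain bounds, cross-term estimates, recursions over purging times, or stability theorems are needed.

Sections \ref{sec:not} and \ref{sec:prob} fix the notation and the setting. Section \ref{sec:ls} proves the least-squares inequality. Section \ref{sec:pe} applies it to the parameter estimator, and Section \ref{sec:irl} proves the main theorem. Section \ref{sec:ex} contains the example, and Section \ref{sec:con} closes the paper.

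\section{Notation}\label{sec:not}

The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm, $[a;b]$ for vertical concatenation, and $\mathrm I$ for an identity matrix. Gradients of scalar functions are rows. Given a forgetting factor $\beta>0$ and a piecewise continuous $h\ge0$, define, for $t>0$,
\[
\omega(t):=\int_0^t e^{\beta\tau}\dif\tau,\quad
\langle h\rangle_t:=\frac1{\omega(t)}\int_0^t e^{\beta\tau}h(\tau)\dif\tau .
\]
This is a weighted average in which the share of any fixed initial interval tends to zero. Hence,
\begin{equation}\label{eq:avg}
\langle h\rangle_t\le\sup h,\qquad
\limsup_{t\to\infty}\langle h\rangle_t\le\limsup_{t\to\infty}h(t).
\end{equation}

\section{Problem Formulation}\label{sec:prob}

The setting is that of \cite{SAK}. An observer measures the state $x\in\mathbb R^n$ and the control $u\in\mathbb R^m$ of a demonstrator
\begin{equation}\label{eq:sys}
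\dot x=f(x,u)+d,
\end{equation}
where $d$ is an unknown disturbance. The demonstrator applies the feedback that minimizes $\int r(x,u)\dif t$ over an infinite horizon when $d=0$. The corresponding value function is $V^*$.

\begin{assumption}\label{as:f}
The dynamics are $f=f^o+\theta^T\sigma$, with $f^o(x,u)\in\mathbb R^n$ and $\sigma(x,u)\in\mathbb R^p$ known, and $\theta\in\mathbb R^{p\times n}$ constant and unknown.
\end{assumption}

\begin{assumption}\label{as:r}
The reward is $r=Q(x)+u^TRu$, with $R=\operatorname{diag}(r_1,\dots,r_m)>0$. The scale is fixed by taking $r_1$ as known. For known features $\sigma_Q,\sigma_V$ and approximation errors $\epsilon_Q,\epsilon_V$,
\[
Q=W_Q^{*T}\sigma_Q+\epsilon_Q,\qquad V^*=W_V^{*T}\sigma_V+\epsilon_V .
\]
\end{assumption}

\begin{assumption}\label{as:b}
The signals $x$ and $u$ are bounded, and $f^o$, $\sigma$, $\nabla_uf$, $\sigma_Q$, $\epsilon_Q$, $\nabla\sigma_V$, and $\nabla\epsilon_V$ are continuous.
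\end{assumption}

These assumptions are in force throughout. Assumption \ref{as:b} serves only to make suprema along the trajectory finite. It is not numbered in \cite{SAK}, but these bounds are used there in the proofs of Theorems 2 and 3.

In \cite{SAK}, the observer experiences the same disturbance and uses its own model to form an estimate $\hat d$. Decay of the piecewise continuous error $\tilde d:=d-\hat d$ is a hypothesis of the theorem, so the construction of $\hat d$ plays no part below.

A \emph{history stack} holds data recorded at a fixed number of time stamps $t_i=t_i(t)\le t$, which are piecewise constant in $t$. The time origin is placed at an instant from which the relevant rank conditions hold, so recording may begin before $t=0$.

\begin{defn}
A history stack is \emph{purged} if $\min_it_i(t)\to\infty$ as $t\to\infty$.
\end{defn}

This is the property of purging on which \cite{SAK} relies. If a stack is replaced at times $T_s\to\infty$ by data gathered since the preceding replacement, then $t_i(t)\ge T_{s-1}$ for all $t\ge T_s$.

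\section{Least-Squares Estimation}\label{sec:ls}

The parameter and weight estimators of \cite{SAK} both have the form
\begin{equation}\label{eq:ls}
\dot{\hat w}=\alpha\Gamma\Phi^T(y-\Phi\hat w),\quad
\dot\Gamma=\beta\Gamma-\alpha\Gamma\Phi^T\Phi\Gamma,
\end{equation}
where $\alpha,\beta>0$, $\Gamma(0)$ is symmetric positive definite, and the matrix $\Phi$ and the vector $y$ are piecewise continuous. No relation between $y$ and $\Phi$ is assumed in the following lemma.

\begin{lem}\label{lem}
Provided $\Phi^T\Phi\ge c\,\mathrm I$ for some $c>0$ and all $t\ge0$, the solution of \eqref{eq:ls} exists for all $t\ge0$, and for \emph{every} constant vector $w$ and all $t>0$,
\begin{equation}\label{eq:key}
\|\hat w(t)-w\|^2\le ke^{-\beta t}\|\hat w(0)-w\|^2
+\frac{\langle\|y-\Phi w\|^2\rangle_t}{c}.
\end{equation}
Here, $k:=\overline\lambda/\min\{\underline\lambda,c/\beta\}$, where $\underline\lambda$ and $\overline\lambda$ are the smallest and largest eigenvalues of $(\alpha\Gamma(0))^{-1}$.
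\end{lem}

\begin{proof}
The matrix
\begin{equation}\label{eq:Lam}
\Lambda(t):=(\alpha\Gamma(0))^{-1}+\int_0^te^{\beta\tau}\Phi^T\Phi\dif\tau
\end{equation}
is positive definite, and differentiation shows that $\Gamma=e^{\beta t}(\alpha\Lambda)^{-1}$ is the solution of the gain equation. The equation for $\hat w$ is then linear, so its solution is also global.

Let $z:=\hat w-w$ and $\eta:=y-\Phi w$. Since $\Lambda\dot z=e^{\beta t}\Phi^T(\eta-\Phi z)$,
\begin{align*}
\frac{\dif}{\dif t}\,z^T\Lambda z
&=e^{\beta t}\left(2\eta^T\Phi z-\|\Phi z\|^2\right)\\
&=e^{\beta t}\left(\|\eta\|^2-\|\eta-\Phi z\|^2\right)\le e^{\beta t}\|\eta\|^2 .
\end{align*}
Integration gives
\begin{equation}\label{eq:int}
z(t)^T\Lambda(t)z(t)\le\overline\lambda\|z(0)\|^2+\omega(t)\langle\|\eta\|^2\rangle_t .
\end{equation}
By \eqref{eq:Lam}, the left side is at least $(\underline\lambda+c\,\omega(t))\|z(t)\|^2$. The factor $\underline\lambda+c\,\omega(t)$ is at least $c\,\omega(t)$, and it is at least $\min\{\underline\lambda,c/\beta\}e^{\beta t}$ because $1+\beta\omega(t)=e^{\beta t}$. Dividing by it yields \eqref{eq:key}.
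\end{proof}

\section{Parameter Estimation}\label{sec:pe}

This section prepares for the sharp ultimate bound. It is not used in the proof of Theorem \ref{thm:main}(a).

\subsection{Parameter Estimator}

Fix a window length $T>0$. For each of its stamps $t_1,\dots,t_M$, the stack $\mathcal H^{PE}$ stores $X_i:=x(t_i)-x(t_i-T)$ and the integrals $F_i$, $S_i$, and $\hat D_i$ of $f^o$, $\sigma$, and $\hat d$ over $[t_i-T,t_i]$. By \eqref{eq:sys},
\begin{equation}\label{eq:PEres}
X_i-F_i-\hat D_i-\theta^TS_i=\int_{t_i-T}^{t_i}\tilde d(\tau)\dif\tau .
\end{equation}
With $\mathscr S:=\sum_iS_iS_i^T$, gains $\alpha_\theta,\beta_\theta>0$, and $\Gamma_\theta(0)>0$, the estimator of \cite{SAK} is
\begin{equation}\label{eq:PE}
\begin{aligned}
\dot{\hat\theta}&=\alpha_\theta\Gamma_\theta\sum_{i=1}^MS_i\big(X_i-F_i-\hat D_i-\hat\theta^TS_i\big)^T,\\
\dot\Gamma_\theta&=\beta_\theta\Gamma_\theta-\alpha_\theta\Gamma_\theta\mathscr S\Gamma_\theta .
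\end{aligned}
\end{equation}
The stack $\mathcal H^{PE}$ is \emph{uniformly full rank} if $\mathscr S\ge\underline c\,\mathrm I$ for some $\underline c>0$ and all $t\ge0$.

\subsection{Analysis}

\begin{thm}\label{thm:pe}
Provided $\mathcal H^{PE}$ is uniformly full rank and $\tilde d\to0$, the error $\tilde\theta:=\theta-\hat\theta$ is bounded. If $\mathcal H^{PE}$ is also purged, then $\tilde\theta(t)\to0$ as $t\to\infty$.
\end{thm}

\begin{proof}
Column $j$ of $\hat\theta$ obeys \eqref{eq:ls}, with the gains in \eqref{eq:PE}, $\Phi=[S_1^T;\cdots;S_M^T]$, and $y_i=(X_i-F_i-\hat D_i)_j$. Take $w$ to be column $j$ of $\theta$. Entry $i$ of $y-\Phi w$ is then component $j$ of \eqref{eq:PEres}. It is bounded, and it tends to zero if $t_i(t)\to\infty$. Both claims follow from \eqref{eq:key} and \eqref{eq:avg}.
\end{proof}

\section{Inverse Reinforcement Learning}\label{sec:irl}

\subsection{Inverse Bellman Error}

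Let $g:=\nabla_uf$. Since the demonstrator applies the optimal feedback, every observed pair $(x,u)$ satisfies the Hamilton-Jacobi-Bellman equation and its stationarity condition,
\begin{equation}\label{eq:HJB}
\nabla V^*f+Q+u^TRu=0,\quad (\nabla V^*g)^T+2Ru=0 .
\end{equation}
For candidate weights $W=[W_V;W_Q;W_R^-]$, set $R_W:=\operatorname{diag}([r_1;W_R^-])$. The ideal weights are $W^*:=[W_V^*;W_Q^*;r_2;\cdots;r_m]$. Substituting $W$ and the learned model into the left sides of \eqref{eq:HJB} gives the inverse Bellman error and the control residual,\footnote{As in \cite{SAK}, $g$ is taken as known. If it is instead computed from $\hat\theta$, with $\nabla_u\sigma$ continuous, the zero block in \eqref{eq:res} becomes linear in $\tilde\theta$ with bounded coefficients, and the proof is unchanged.}
\[
\delta(W):=\begin{bmatrix}
W_V^T\nabla\sigma_V(f^o+\hat\theta^T\sigma)+W_Q^T\sigma_Q+u^TR_Wu\\
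(W_V^T\nabla\sigma_V\,g)^T+2R_Wu
\end{bmatrix}.
\]
The map $\delta$ is affine in $W$, and only two of its values are needed. The first does not involve the model:
\begin{equation}\label{eq:zero}
\delta(0)=[r_1u_1^2;\,2r_1u_1;\,0_{m-1}].
\end{equation}
The second is obtained by subtracting $\delta(W^*)$ from \eqref{eq:HJB}:
\begin{equation}\label{eq:res}
-\delta(W^*)=\epsilon+\big[W_V^{*T}\nabla\sigma_V\,\tilde\theta^T\sigma;\,0_m\big],
\end{equation}
where $\epsilon:=[\nabla\epsilon_Vf+\epsilon_Q;\,(\nabla\epsilon_V\,g)^T]$ is the approximation residual.

\subsection{Inverse Reinforcement Learning Formulation}

The stack $\mathcal H^{IRL}$ stores $(x,u,\hat\theta)$ at its own stamps $t_1,\dots,t_N$. Let $\delta_i$ and $\epsilon_i$ denote $\delta$ and $\epsilon$ at the $i$th record. Define $\hat\Sigma$ and $\Sigma_{u1}$ by
\[
\hat\Sigma W+\Sigma_{u1}=[\delta_1(W);\cdots;\delta_N(W)]\quad\text{for all }W,
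\]
and set $\Delta_\epsilon:=[\epsilon_1;\cdots;\epsilon_N]$. The weight estimator of \cite{SAK} is
\begin{equation}\label{eq:W}
\begin{aligned}
\dot{\hat W}&=\alpha\Gamma\hat\Sigma^T(-\Sigma_{u1}-\hat\Sigma\hat W),\\
\dot\Gamma&=\beta\Gamma-\alpha\Gamma\hat\Sigma^T\hat\Sigma\Gamma,
\end{aligned}
\end{equation}
with $\alpha,\beta>0$ and $\Gamma(0)>0$. Its error is $\tilde W:=W^*-\hat W$.

The vector $\Sigma_{u1}$ consists of the values \eqref{eq:zero}, so it depends only on the recorded controls. By Assumption \ref{as:b}, there are constants $\overline\Sigma_u$ and $\overline\Delta_\epsilon$, independent of $\hat\theta$ and of the choice of stamps, such that
\[
\|\Sigma_{u1}(t)\|\le\overline\Sigma_u,\qquad
\|\Delta_\epsilon(t)\|\le\overline\Delta_\epsilon,\qquad t\ge0 .
\]

\subsection{Analysis}

\begin{defn}
The stack $\mathcal H^{IRL}$ is \emph{uniformly full rank} if $\hat\Sigma^T\hat\Sigma\ge\underline\sigma\,\mathrm I$ for some $\underline\sigma>0$ and all $t\ge0$.
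\end{defn}

The error is UUB if there is a radius $b$ such that, for each $a>0$, all solutions with initial error at most $a$ satisfy $\|\tilde W\|\le b$ after a common delay that does not depend on the starting time. Part (a) below contains the statement of \cite[Theorem 3]{SAK}. Part (b) replaces the quantitative estimate at the end of its proof.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:f}--\ref{as:b} hold, let $\mathcal H^{IRL}$ be uniformly full rank, and let $k$ be as in Lemma \ref{lem} with $c=\underline\sigma$.

\emph{(a)} Whatever parameter estimates are stored, $\tilde W$ is UUB. Specifically, for all $t>0$,
\begin{equation}\label{eq:a}
\|\tilde W(t)\|\le\sqrt k\,e^{-\beta t/2}\|\hat W(0)\|
+\|W^*\|+\frac{\overline\Sigma_u}{\sqrt{\underline\sigma}} .
\end{equation}

\emph{(b)} If, in addition, $\mathcal H^{PE}$ is uniformly full rank, $\tilde d\to0$ (exponentially or not), and both stacks are purged, then
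\begin{equation}\label{eq:b}
\limsup_{t\to\infty}\|\tilde W(t)\|\le\frac{\overline\Delta_\epsilon}{\sqrt{\underline\sigma}} .
\end{equation}
In particular, $\hat W\to W^*$ if $\epsilon_V$ and $\epsilon_Q$ are zero.
\end{thm}

\begin{proof}
The update \eqref{eq:W} is \eqref{eq:ls} with $\Phi=\hat\Sigma$ and $y=-\Sigma_{u1}$.

(a) Take $w=0$ in \eqref{eq:key}. Since $\|y\|\le\overline\Sigma_u$,
\[
\|\hat W(t)\|^2\le ke^{-\beta t}\|\hat W(0)\|^2+\overline\Sigma_u^2/\underline\sigma ,
\]
and the triangle inequality gives \eqref{eq:a}. Because $\|\hat W(0)\|\le\|\tilde W(0)\|+\|W^*\|$ and no constant depends on the choice of time origin, any $b>\|W^*\|+\overline\Sigma_u/\sqrt{\underline\sigma}$ is a uniform ultimate bound.

(b) Take $w=W^*$. Block $i$ of $y-\Phi w$ is \eqref{eq:res} at time $t_i$. The factors $\nabla\sigma_V$ and $\sigma$ are bounded, and $\tilde\theta(t_i(t))\to0$ by Theorem \ref{thm:pe} and purging. Hence, $\limsup_{t\to\infty}\|y-\Phi w\|\le\overline\Delta_\epsilon$, and \eqref{eq:b} follows from \eqref{eq:key} and \eqref{eq:avg}.
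\end{proof}

The next two remarks relate the theorem to the formulation in \cite{SAK}.

\begin{remark}
In (a), the estimator starts with a prescribed gain. One may instead leave $\Gamma$ running and reinitialize only $\hat W$ at an arbitrary later time. Under the hypotheses of \cite[Theorem 3]{SAK}, uniformity holds in this sense too. Theorem \ref{thm:pe} bounds $\hat\theta$, and hence $\hat\Sigma$. By \eqref{eq:Lam}, the eigenvalues of $(\alpha\Gamma)^{-1}=e^{-\beta t}\Lambda$ then stay in a compact subset of $(0,\infty)$, so one value of $k$ serves for all initial times.
\end{remark}

\begin{remark}\label{rem:const}
The proof in \cite{SAK} ends with the radius
\begin{equation}\label{eq:old}
\sqrt{2\overline\Gamma/\underline\Gamma}\;
\frac{4\alpha K\overline\Delta_\epsilon}{\alpha\underline\sigma+\beta/\overline\Gamma}
\end{equation}
along the purging times, where $\underline\Gamma\,\mathrm I\le\Gamma\le\overline\Gamma\,\mathrm I$. There, $K$ is printed as a multiple of $\|\theta\|$, and Section \ref{sec:ex} shows that the bound is false in that form. The value supported by \cite[(62)]{SAK} is $K=\overline\Sigma_\theta$, a bound on the norm of the regressor formed with the true $\theta$.

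The corrected radius follows from the present argument. Let $\mu:=\max\{\underline\sigma,\beta/(\alpha\overline\Gamma)\}$. From \eqref{eq:Lam} and $\Lambda=e^{\beta t}(\alpha\Gamma)^{-1}$, one has $\Lambda\ge\mu\omega\mathrm I$, so \eqref{eq:int} gives \eqref{eq:b} with $\mu$ in place of $\underline\sigma$. Under (b), $\limsup\|\hat\Sigma\|\le\overline\Sigma_\theta$, so dividing \eqref{eq:Lam} by $\omega$ and using \eqref{eq:avg} gives $\mu\le\overline\Sigma_\theta^2$. Therefore,
\[
\limsup_{t\to\infty}\|\tilde W\|\le\frac{\overline\Delta_\epsilon}{\sqrt\mu}
\le\frac{\overline\Sigma_\theta\overline\Delta_\epsilon}{\mu}
\le\frac{2\alpha\overline\Sigma_\theta\overline\Delta_\epsilon}{\alpha\underline\sigma+\beta/\overline\Gamma},
\]
which improves the corrected \eqref{eq:old} by a factor of at least $2\sqrt2$.
\end{remark}

\section{Example}\label{sec:ex}

To show that \eqref{eq:b} is sharp, consider the scalar demonstrator
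\[
\dot x=\theta x+u+d,\qquad\theta=0,\qquad r=x^2+u^2,
\]
for which $V^*=x^2$ and $u=-x$. Choose $\sigma_V=x^2$ and $\sigma_Q=x^4$. Then $W^*=[1;q]$, $\epsilon_V=0$, and $\epsilon_Q=x^2-qx^4$, where $q$ is any fixed choice of ideal weight, such as the best uniform fit on $[-1,1]$.

Let $d>0$ be constant with $qd^2\ne1$, and start at the equilibrium $x=d$. With $\hat d\equiv d$, the estimate $\hat\theta\equiv0$ solves \eqref{eq:PE}. Take $M=N=1$ and purge periodically. All records coincide, with $\mathscr S=T^2d^2$ and
\[
\hat\Sigma=\begin{bmatrix}-2d^2&d^4\\2d&0\end{bmatrix},\quad
\Sigma_{u1}=\begin{bmatrix}d^2\\-2d\end{bmatrix},\quad
\overline\Delta_\epsilon=|d^2-qd^4| .
\]
The smaller eigenvalue of a positive definite $2\times2$ matrix exceeds its determinant divided by its trace. Hence, all hypotheses of Theorem \ref{thm:main} hold with
\[
\underline\sigma=\frac{d^8}{1+d^2+d^6/4}.
\]
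The vector $w=[1;d^{-2}]$ satisfies $\hat\Sigma w=-\Sigma_{u1}$, so $\hat W\to w$ by Lemma \ref{lem}. Thus,
\[
\lim_{t\to\infty}\|\tilde W(t)\|=|d^{-2}-q|
=\frac{1}{\sqrt{1+d^2+d^6/4}}\,\frac{\overline\Delta_\epsilon}{\sqrt{\underline\sigma}} .
\]
Letting $d\to0$ shows that the right side of \eqref{eq:b} cannot be multiplied by any universal constant less than one. The limit is also positive although $\theta=0$, which rules out the printed form of \eqref{eq:old}. The statement of \cite[Theorem 3]{SAK} is unaffected.

\section{Conclusion}\label{sec:con}

The main theorem of \cite{SAK} has been derived from one least-squares inequality. For bounded demonstrations and a uniformly full rank IRL stack, comparison with zero gives uniform ultimate boundedness regardless of the learned model. That bound contains $\|W^*\|$ and does not certify accuracy. Accuracy is supplied by the second rank condition, a vanishing disturbance estimation error, and purging, under which comparison with the true values gives the sharp radius $\overline\Delta_\epsilon/\sqrt{\underline\sigma}$.

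As in \cite{SAK}, the rank conditions are assumed. Determining which disturbances sustain them under repeated purging is left for future work.

\end{document}
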